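\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Breaking the Replica Symmetry of the Gaussian\\ Spin Glass with Even Log-Concave Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Gaussian spin glass of Barra, Genovese, Guerra and Tantari is replica symmetric at every temperature. We keep its pair interaction and its quartic regularization, at zero field, and let the spins have any even log-concave law of variance one. We prove that for $\beta>1$ the replica symmetric free energy is exact only for the Gaussian law. For a non-Gaussian law whose potential has a convex derivative on the positive half-line, such as the single-well $\phi^4$ law or the uniform law, we prove full replica symmetry breaking at every $\beta>1$: each Parisi measure is supported on an interval, with a smooth density and one atom. The same holds for all non-Gaussian even log-concave laws once $\beta$ exceeds an absolute constant, and for all $\beta\ge\beta_1>1$ if the law is close enough to the Gaussian, depending on $\beta_1$.
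\end{abstract}

\section*{Introduction}

The shape of the Parisi measure of the Sherrington--Kirkpatrick model has been determined only lately. After the results of \cite{AC,ACZ}, Zhou \cite{Z} proved that its support is an interval just below the critical temperature. Lopatto extended this to the whole low temperature phase \cite{L1} and to non-zero field \cite{L2}; see \cite{C3} for zero temperature. All these works concern Ising spins.

The Gaussian spin glass of Barra, Genovese, Guerra and Tantari \cite{BGGT} behaves in the opposite way. Like the spherical model \cite{KTJ}, it has a phase transition but never breaks replica symmetry. Its regularization, which subtracts half the variance of the random exponent, makes sense for any spin law and is now called the self-overlap correction \cite{MP,C1}. So we may deform the spin law and keep everything else. Does replica symmetry belong to soft spins in a convex well, or only to the Gaussian law? If it is lost, what replaces it?

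Perturbations of the \emph{interaction} of the spherical model are studied by the replica method in \cite{NTG}. The same method predicts full breaking for a related model of anharmonic oscillators \cite{FU}. On the rigorous side, the Parisi formula is known for bounded soft spins \cite{P,MP,C1}. However, we know of no earlier proof of full replica symmetry breaking for a pair interaction and a continuous single-spin law, at any temperature.

We work at zero field, with even log-concave laws $e^{-U(z)}dz$ of variance one. For $\beta>1$ the Gaussian is the only replica symmetric law in this class (Theorem \ref{th:RS}). For the other laws we prove full breaking in three cases:
\begin{itemize}
\item for every $\beta>1$, if $U'$ is convex on the positive half-line (Theorem \ref{th:GHS});
\item for every $\beta$ above an absolute constant, with no further assumption (Theorem \ref{th:low});
\item for every $\beta\ge\beta_1>1$, if the law lies in a weak neighborhood of the Gaussian that depends on $\beta_1$ (Theorem \ref{th:low}).
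\end{itemize}

As in \cite{Z,L1,L2}, which build on \cite{AC,JT}, gaps in the support are excluded through the sign of a third derivative. From \cite{L1,L2} we also take the factorization of the law of the cavity field, the use of the Ellis--Newman maximum principle \cite{EN}, and the idea of bounding the last atom by an integration by parts. The sign itself needs a different proof. The argument of \cite{L1} rests on shape inequalities inherited from $\log\cosh$. One of them is $-\Phi'''\ge 2x\Phi'\Phi''$, in the notation below, and it fails at large cavity fields for uniform and $\phi^4$ spins. We propagate an inequality in the reverse direction and then complete a square. Near the Gaussian we use a Hardy inequality, which requires no lower bound on the size of the perturbation.

In Section 1 we define the model and its order parameter.

In Section 2 we study the Parisi equation for log-concave spins, and in Section 3 we extend the Parisi formula to them.

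In Section 4 we show that the replica symmetric solution characterizes the Gaussian law.

Section 5 contains a criterion for full breaking. We verify it in Section 6 for potentials with convex derivative, and in Section 7 near the Gaussian and at low temperature.

\section{Definition of the Model}

Let $\cC$ be the class of probability measures $\mu(dz)=e^{-U(z)}dz$ of variance one, with $U:\R\to(-\infty,+\infty]$ even and convex. Let $\cG\subset\cC$ consist of the laws with support $[-I,I]$, $0<I\le\infty$, for which $U$ is $C^1$ on $(-I,I)$ and $U'$ is convex on $[0,I)$. Up to normalization and scaling, $\cG$ contains the uniform law and the potentials $az^2+bz^4$ with $a\ge0$, $b>0$, and $|z|^r$ with $r\ge2$.

Given independent standard Gaussian couplings $J_{ij}$, we set
\begin{equation}\label{Z}
Z_N=\int\exp\Big(\frac{\beta}{\sqrt{2N}}\sum_{i,j=1}^NJ_{ij}z_iz_j-\frac{\beta^2}{4N}\Big(\sum_{i=1}^Nz_i^2\Big)^2\Big)\prod_{i=1}^N\mu(dz_i).
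\end{equation}
The pressure is $A_N=N^{-1}\E\log Z_N$. Since $\E Z_N=1$, its annealed value is $0$. A law of variance $\sigma^2$ reduces to a law of variance one at inverse temperature $\beta\sigma^2$. In particular, the model of \cite{BGGT} at zero field and with parameter $\lambda<1$ is the Gaussian case at inverse temperature $\beta/(1-\lambda)$, up to an additive constant.

We absorb the temperature into the spins. Let $\nu$ be the law of $u=\sqrt\beta z$, which has variance $\beta$, and put
\[
\psi(q,y)=\log\int e^{yu-qu^2/2}\,\nu(du).
\]
The variable $q$ stands for the overlap of the spins $u$. Primes denote derivatives in $y$, and dots denote derivatives in $q$.

An \emph{order parameter} is a compactly supported probability measure $\zeta$ on $[0,\infty)$. We write $x(q)=\zeta([0,q])$ and $q_*=\max\supp\zeta$. For any positive $Q\ge q_*$, the Parisi equation and functional are
\begin{equation}\label{PDE}
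\dot\Phi+\tfrac12\big(\Phi''+x\,\Phi'^2\big)=0,\qquad \Phi(Q,\cdot)=\psi(Q,\cdot),
\end{equation}
\begin{equation}\label{P}
\cP(\zeta)=\Phi(0,0)+\frac14\int q^2\,\zeta(dq).
\end{equation}
The choice of $Q$ is irrelevant, because $\psi$ solves (\ref{PDE}) with $x=1$. In particular $\cP(\delta_0)=\psi(0,0)=0$. The solution for $\zeta\ne\delta_0$ is constructed in the next section.

A \emph{Parisi measure} is a minimizer of $\cP$. Our statements hold for every minimizer, so we do not need uniqueness. The replica symmetric approximation is $A^{RS}=\inf_{q\ge0}\cP(\delta_q)$. We call $\zeta$ \emph{fully broken} if $q_*>0$ and
\begin{equation}\label{full}
\zeta(dq)=f(q)\mathbf 1_{(0,q_*)}(q)\,dq+w_*\,\delta_{q_*}(dq),
\end{equation}
where $w_*>0$, and $f$ is smooth on $[0,q_*]$ and strictly positive on $(0,q_*)$.

\section{The Parisi Equation}

Multiplying $\nu$ by a constant only adds a constant to $\psi$, $\Phi$ and $\cP$. The lemmas of this section and the next therefore apply to any finite even log-concave $\nu$.

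We use two standard facts. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). A law whose potential has second derivative at least $c>0$ has variance at most $1/c$ \cite{BL}; under such a law, the centered moments of a Lipschitz function are bounded in terms of $c$ and the Lipschitz constant.

Set
\[
D(q)=Q-\int_q^Qx(s)\,ds=\int\max(q,s)\,\zeta(ds).
\]
Then $D(q)\ge\max(q,D(0))$, and $D(0)>0$ unless $\zeta=\delta_0$. We write
\[
M=\Phi',\qquad S=\Phi'',\qquad T=\Phi''',\qquad \cL=\partial_q+\tfrac12\partial_y^2+xM\partial_y .
\]
Differentiating (\ref{PDE}) gives
\begin{equation}\label{Lk}
\cL\Phi^{(k)}=-\frac x2\sum_{j=1}^{k-1}\binom kj\Phi^{(j+1)}\Phi^{(k-j+1)},
\end{equation}
and in particular
\begin{equation}\label{L}
\cL M=0,\quad \cL S=-xS^2,\quad \cL T=-3xST,\quad \cL T'=-x(4ST'+3T^2).
\end{equation}

\begin{lemma}\label{lem:reg}
Suppose $D(0)\ge d>0$. Then $\Phi$ is well defined, even and smooth in $y$, with jointly continuous $y$-derivatives, and
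\begin{equation}\label{reg}
0<S\le\frac1{D(q)},\qquad |\Phi^{(k)}|\le C_k\quad(k\ge2).
\end{equation}
For two such order parameters, $|\tilde\Phi-\Phi|\le C(1+y^2)\int_0^Q|\tilde x-x|$. The constants depend on $d$ and $Q$, but not on $\nu$.
\end{lemma}

\begin{proof}
At $q=Q$ the derivatives of $\Phi$ are the cumulants of a law whose potential has second derivative at least $Q$. So (\ref{reg}) holds there.

Let $x$ be a step function, equal to $m$ on $[q,q+t)$, and assume the first bound at $q+t$. The solution is
\[
\Phi(q,y)=\frac1m\log\int e^{m\Phi(q+t,v)-(v-y)^2/2t}\,\frac{dv}{\sqrt{2\pi t}},
\]
or the Gaussian average if $m=0$, in which case the bounds are clearly preserved. For $m>0$, convexity is preserved, and the potential of the tilted law of $v$ has second derivative at least
\[
\frac1t-\frac m{D(q+t)}=\frac{D(q)}{tD(q+t)}.
\]
Hence $mS(q,y)=t^{-2}\Var v-t^{-1}\le m/D(q)$. The higher derivatives remain bounded, since each is the mean of a bounded function plus joint cumulants of the Lipschitz functions $\Phi^{(j)}(q+t,v)$, $j\ge1$.

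For $k\ge3$, equation (\ref{Lk}) is linear in $\Phi^{(k)}$, with coefficient $kxS$ and a source made of derivatives of orders $3,\dots,k-1$. The Feynman--Kac formula and induction on $k$ give constants $C_k$ that depend only on $d$ and $Q$.

Subtracting two Parisi equations, we find
\begin{equation}\label{diff}
(\tilde\Phi-\Phi)(q,y)=\frac12\,\E\int_q^Q(\tilde x-x)(s)\,M(s,Y_s)^2\,ds .
\end{equation}
Here $Y_q=y$, and $Y$ has unit diffusion coefficient and drift $\tilde x(M+\tilde M)/2$. The drift is odd and $1/d$-Lipschitz, which gives the last bound of the lemma.

For general $\zeta$ we define $\Phi$ by approximation with step functions. By the uniform bounds, all $y$-derivatives converge locally uniformly. Equations (\ref{PDE}) and (\ref{Lk}) persist in integrated form, and so does (\ref{diff}). Finally $S>0$, because $\cL S\le0$ and $S(Q,\cdot)>0$.
\end{proof}

For $\zeta\neq\delta_0$, the cavity field is the diffusion
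\[
dX_q=x(q)M(q,X_q)\,dq+dW_q,\qquad X_0=0,
\]
where $W$ is a Brownian motion. We write $\av F=\av F_q=\E F(q,X_q)$ and $\Gamma(q)=\av{M^2}$. Then $\Gamma(0)=0$. It\^o's formula and (\ref{L}) give
\begin{equation}\label{G}
\dot\Gamma=\av{S^2},\qquad \frac d{dq}\av S=-x\dot\Gamma,\qquad \ddot\Gamma=\av{T^2}-2x\av{S^3},
\end{equation}
\begin{equation}\label{G2}
\frac d{dq}\av{T^2}=\av{T'^2-6xST^2},\qquad \frac d{dq}\av{S^3}=3\av{ST^2-xS^4}.
\end{equation}
All these averages are Lipschitz in $q$. The first identity holds everywhere, and the others hold wherever $x$ is continuous.

The next lemma adapts the factorization used in \cite{L1,L2}. For log-concave spins it makes the cavity field itself log-concave.

\begin{lemma}\label{lem:V}
Let $\zeta\ne\delta_0$ and $q>0$. Then $X_q$ has a density $e^{-V}$, with $V$ smooth and even, and
\[
\frac{1-x(q)}q\le V''\le\frac1q+\frac1{D(0)} .
\]
Consequently
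\begin{equation}\label{V}
V'(y)\ge(1-x(q))\,\frac yq\ge(1-x(q))\,M(q,y)\ge0\qquad(y\ge0).
\end{equation}
\end{lemma}

\begin{proof}
The drift grows at most linearly, so Girsanov's theorem applies. By (\ref{PDE}), $d\Phi(s,W_s)=M\,dW_s-\frac x2M^2ds$. The Girsanov exponent is therefore
\[
\int_0^qx(s)\,d\Phi(s,W_s)=x(q)\Phi(q,W_q)-\int_{[0,q]}\Phi(s,W_s)\,\zeta(ds).
\]
Let $B$ be a Brownian bridge from $0$ to $0$ on $[0,q]$. Conditioning on $W_q=y$ gives, up to a constant,
\[
V(y)=\frac{y^2}{2q}-x(q)\Phi(q,y)-\log\E e^{-H(y)},\qquad
H(y)=\int_{[0,q]}\Phi\Big(s,B_s+\frac{sy}q\Big)\zeta(ds).
\]
The function $H$ is jointly convex in $(B,y)$, so $-\log\E e^{-H}$ is convex by Pr\'ekopa's theorem. Its second derivative is a tilted mean of $H''$ minus a variance, hence at most $1/D(0)$. We conclude with $0<S\le1/q$ and $M(q,0)=V'(0)=0$.
\end{proof}

In particular we may integrate by parts: $\av{F'}=\av{FV'}$ whenever $F$ and $F'$ grow at most polynomially.

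\section{Thermodynamic Limit}

We begin with the usual optimality conditions \cite{AC,JT}. For log-concave spins they imply a universal bound on the support.

\begin{lemma}\label{lem:opt}
Let $\zeta\ne\delta_0$ be a Parisi measure. For all $a,b\in\supp\zeta$,
\begin{equation}\label{opt}
\Gamma(a)=a,\qquad\dot\Gamma(a)\le1,\qquad\int_a^b(\Gamma(q)-q)\,dq=0 .
\end{equation}
In particular, $\Gamma$ is not strictly concave between two distinct points of the support. Moreover $q_*\le4$.
\end{lemma}

\begin{proof}
Take $Q>q_*$ and a probability measure $\zeta_1$ on $[0,Q]$. By (\ref{diff}), the right derivative of $\cP((1-\varepsilon)\zeta+\varepsilon\zeta_1)$ at $\varepsilon=0$ is
\[
\frac12\int_0^Q(x_1-x)(\Gamma-q)\,dq=\frac12\int G\,d(\zeta_1-\zeta),\qquad G(s)=\int_s^Q(\Gamma-q)\,dq .
\]
Thus every point of $\supp\zeta$ minimizes the $C^2$ function $G$ on $[0,Q]$. This gives (\ref{opt}); at the endpoint $a=0$ we use $\Gamma(0)=0$. A strictly concave function that vanishes at both ends of an interval has positive integral, which proves the second claim.

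Let $q_1=\min\{q:x(q)\ge1/2\}$. This point lies in the support, and $D(0)\ge q_1/2$. If $q_1>2$, then $\dot\Gamma\le D(0)^{-2}<1$ everywhere, contradicting $\Gamma(q_1)=q_1$. So $q_1\le2$. By (\ref{G}) and (\ref{opt}),
\[
\frac{q_*-q_1}2\le\int_{q_1}^{q_*}x\dot\Gamma\,dq\le\av S_{q_1}\le\dot\Gamma(q_1)^{1/2}\le1 . \qedhere
\]
\end{proof}

A superscript $L$ will indicate that $\nu$ is restricted to $[-L,L]$, without renormalization. For bounded spins the following facts are known; see \cite[Theorem 1.1, Remark 1.3 and the proof of Proposition 2.1]{C1}, and \cite[Section 2]{C2} for the form (\ref{PDE}) of the functional. The functional $\cP^L$ has a minimizer, and
\begin{equation}\label{bounded}
A_N^L\le\min\cP^L=\lim_{N\to\infty}A_N^L .
\end{equation}
The inequality is Guerra's bound \cite{G}. Also, for any two order parameters, including $\delta_0$,
\begin{equation}\label{lip}
|\tilde\Phi^L(0,0)-\Phi^L(0,0)|\le\frac{L^2}2\int|\tilde x-x|\,dq ,
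\end{equation}
which is (\ref{diff}) with $|M|\le L$. Lemma \ref{lem:opt} lets us remove the cutoff.

\begin{theorem}\label{th:limit}
For $\mu\in\cC$ and $\beta>0$, a Parisi measure exists, and
\[
A:=\lim_{N\to\infty}A_N=\min_\zeta\cP(\zeta).
\]
\end{theorem}

\begin{proof}
For every $\zeta$ we have $\cP^L(\zeta)\uparrow\cP(\zeta)$ as $L\to\infty$. For finitely supported $\zeta$ this is monotone convergence. It extends to all $\zeta$ because the constants of Lemma \ref{lem:reg} do not depend on $L$. Likewise $A_N^L\uparrow A_N$, so (\ref{bounded}) gives $A_N\le\inf\cP$.

Let $\zeta_L$ minimize $\cP^L$. By Lemma \ref{lem:opt} it is supported in $[0,4]$, so $\zeta_L$ converges weakly to some $\zeta$ along a sequence $L\to\infty$. For $L\ge L'$,
\[
\liminf_NA_N\ge\cP^L(\zeta_L)\ge\cP^{L'}(\zeta_L).
\]
Let $L\to\infty$, using (\ref{lip}), and then $L'\to\infty$. We obtain $\liminf_NA_N\ge\cP(\zeta)$.
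\end{proof}

\section{The Replica Symmetric Approximation}

The Gaussian law is the case $T\equiv0$. We first show that the Parisi equation cannot turn a non-quadratic final condition into a quadratic function. This is the classical logarithmic convexity argument for backward uniqueness.

\begin{lemma}\label{lem:zero}
Let $\mu\in\cC$ be non-Gaussian and $\zeta\ne\delta_0$. Then $\av{T^2}_q>0$ for all $q\in(0,Q]$. If $\zeta$ is a Parisi measure, then $0\in\supp\zeta$.
\end{lemma}

\begin{proof}
Put $F_0=\av{T^2}$, $F_1=\av{T'^2}$ and $F_2=\av{T''^2}$. Since $\psi(Q,\cdot)$ is not quadratic, $F_0(Q)>0$. Fix $\varepsilon>0$. By (\ref{L}) and (\ref{reg}), almost everywhere on $[\varepsilon,Q]$,
\[
|\dot F_0-F_1|\le CF_0,\qquad \dot F_1\ge F_2-C(F_0+F_1).
\]
Integration by parts gives
\[
F_1=-\av{T(T''-V'T')},\qquad\av{(T''-V'T')^2}=F_2+\av{V''T'^2}.
\]
By Cauchy--Schwarz and Lemma \ref{lem:V}, $F_1^2\le F_0(F_2+CF_1)$, after enlarging $C$.

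Where $F_0>0$, the ratio $r=F_1/F_0$ therefore satisfies $\dot r\ge-3C(1+r)$. So $r$ stays bounded as $q$ decreases from $Q$. Then $\dot F_0\le C'F_0$, and $F_0(q)\ge e^{-C'(Q-q)}F_0(Q)$ cannot reach zero on $[\varepsilon,Q]$.

Suppose now that $\zeta$ is a Parisi measure and $b=\min\supp\zeta>0$. On $(0,b)$ we have $\ddot\Gamma=F_0>0$, so $\dot\Gamma<\dot\Gamma(b)\le1$ there. This gives $\Gamma(b)<b$, contradicting (\ref{opt}).
\end{proof}

\begin{theorem}\label{th:RS}
Let $\mu\in\cC$ and $\beta>1$. Then $A\le A^{RS}<0$, so $\delta_0$ is not a Parisi measure. Moreover $A=A^{RS}$ if and only if $\mu$ is Gaussian.
\end{theorem}

\begin{proof}
With $g$ a standard Gaussian variable, $\cP(\delta_q)=\E\psi(q,\sqrt qg)+q^2/4$. By Jensen's inequality the first term lies in $[-\beta q/2,0]$. Thus $\cP(\delta_q)$ is continuous on $[0,\infty)$ and tends to $+\infty$, and $A^{RS}$ is attained. For $q>0$,
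\[
\frac d{dq}\cP(\delta_q)=\frac12\Big(q-\E\,\psi'(q,\sqrt qg)^2\Big).
\]
As $q\to0$ we have $\psi'(q,\sqrt qg)/\sqrt q\to\beta g$. By Fatou's lemma the derivative is negative for small $q$, and so $A^{RS}<0$.

If $\mu$ is not Gaussian, Lemma \ref{lem:zero} shows that no $\delta_q$ with $q>0$ is a Parisi measure. Hence $A<A^{RS}$.

The Gaussian case is the main theorem of \cite{BGGT}. It also follows here: $T\equiv0$ makes $\ddot\Gamma<0$ wherever $x>0$, so the support is a single point by Lemma \ref{lem:opt}.
\end{proof}

\section{A Criterion for Full Replica Symmetry Breaking}

The quantity that governs the support is
\begin{equation}\label{K}
K(q)=\av{T'^2-12xST^2+6x^2S^4}.
\end{equation}
By (\ref{G2}) it equals $\frac d{dq}\av{T^2}-2x\frac d{dq}\av{S^3}$ at continuity points of $x$. The following reduction is the one used for Ising spins in \cite{L1,L2}.

\begin{proposition}\label{prop:crit}
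Let $\mu\in\cC$ be non-Gaussian and let $\zeta\ne\delta_0$ be a Parisi measure. Suppose that $K(q)>0$ at every $q\in(0,q_*)$ for which
\begin{equation}\label{cross}
\av{S^2}\ge1\quad\text{and}\quad\av{T^2}=2x\av{S^3}.
\end{equation}
Then, on $[0,q_*)$,
\begin{equation}\label{x}
\av{S^2}=1,\qquad x=\frac{\av{T^2}}{2\av{S^3}} .
\end{equation}
If in addition $x(q_*-)<1$, then $\zeta$ is fully broken.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:zero}, $0\in\supp\zeta$. Suppose $(a,b)$ is a gap between two points of the support. There $x$ is constant, so $\Gamma$ is $C^3$ with third derivative $K$. By (\ref{opt}), $\dot\Gamma$ has mean $1$ on $[a,b]$ and is at most $1$ at both ends. It therefore attains its maximum, which is at least $1$, at an interior point. At that point (\ref{cross}) holds and $K\le0$, a contradiction.

Hence $\supp\zeta=[0,q_*]$, and $\Gamma(q)=q$ on this interval. Now (\ref{G}) and the right continuity of $x$ give (\ref{x}). Since $T(0,0)=0$, we have $x(0)=0$.

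By (\ref{Lk}), the average of any polynomial in $S,T,T',\dots$ has a derivative of the form $\av{P_0}+x\av{P_1}$, with $P_0,P_1$ again such polynomials. Starting from (\ref{x}), induction shows that $x$ is smooth on $[0,q_*)$ and that all its derivatives extend continuously to $q_*$. Finally, (\ref{cross}) holds throughout $(0,q_*)$, and differentiating (\ref{x}) gives $\dot x=K/(2\av{S^3})>0$.
\end{proof}

\section{Anharmonic Spins at Every Temperature}

We now treat the class $\cG$. We use the single-site case of the GHS inequality of Ellis, Monroe and Newman \cite{EMN,EN}: if an even integrable density on $(-I,I)$ has a $C^1$ potential whose derivative is convex on $[0,I)$, then the logarithm of its Laplace transform has non-positive third derivative on $[0,\infty)$. The hypothesis is unaffected by scaling and by adding a positive quadratic term. So for $\mu\in\cG$,
\begin{equation}\label{GHS}
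\psi'''(q,y)\le0\qquad(q>0,\ y\ge0).
\end{equation}
We need a bound from the other side as well. It uses only unimodality.

\begin{lemma}\label{lem:65}
For $\mu\in\cC$, $q>0$ and $y\ge0$, we have $\psi'''+\frac65\psi'\psi''\ge0$.
\end{lemma}

\begin{proof}
Consider first the uniform law on $[-1,1]$, whose mean in a field $t$ is $\Lambda(t)=\coth t-1/t$. With $s=\sinh t$ and $c=\cosh t$,
\[
t^3s^3\,(5\Lambda''+6\Lambda\Lambda')=-16s^3+6tcs^2+4t^3c+6t^2s .
\]
Use $4s^3=\sinh3t-3\sinh t$ and $4cs^2=\cosh3t-\cosh t$. The right side is odd, and for odd $n$ its coefficient of $t^n/n!$ is
\[
\tfrac12(n-8)(3^n-3)+2n(n-1)(2n-1).
\]
This vanishes for $n=1,3,5,7$ and is positive for $n\ge9$. Hence
\begin{equation}\label{lang}
\Lambda''+2\Lambda\Lambda'\ge\tfrac45\Lambda\Lambda'\qquad(t\ge0).
\end{equation}

Now fix $y>0$, and let $u$ have law proportional to $e^{yu-qu^2/2}\nu(du)$. Since $\Cov(u^2,u)=\psi'''+2\psi'\psi''$, we must prove that $\Cov(u^2,u)\ge\frac45\,\E u\,\Var u$.

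The measure $e^{-qu^2/2}\nu(du)$ is even and unimodal, so it is a mixture of uniform laws on intervals $[-\ell,\ell]$. Given $\ell$, the variable $u$ has mean and variance
\[
a=\ell\Lambda(y\ell),\qquad v=\frac1{y^2}\Big(1-\frac{(y\ell)^2}{\sinh^2(y\ell)}\Big).
\]
Both are positive and increasing in $\ell$, so $\Cov(a,v)\ge0$. By (\ref{lang}), $\Cov(u^2,u\,|\,\ell)\ge\frac45av$. Also
\[
\Cov(a^2,a)=\E\big[a(a-\E a)^2\big]+\E a\,\Var a\ge\E a\,\Var a .
\]
The law of total covariance now gives
\[
\Cov(u^2,u)\ge\tfrac45\E[av]+\Cov(v+a^2,a)\ge\tfrac45\,\E a\,(\E v+\Var a)=\tfrac45\,\E u\,\Var u . \qedhere
\]
\end{proof}

To propagate these inequalities we use the maximum principle on the half-line. Suppose that $w$ has polynomial growth, vanishes at $y=0$, and satisfies
\[
\dot w+\tfrac12w''+bw'+cw\le0,\qquad w(q_*,\cdot)\ge0\qquad(y\ge0),
\]
where $b$ is odd and uniformly Lipschitz in $y$, and $c$ is bounded. Then $w\ge0$ for $y\ge0$ at earlier times. This is the Feynman--Kac formula for the diffusion stopped at the origin.

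\begin{lemma}\label{lem:shape}
Let $\mu\in\cG$ and let $\zeta\ne\delta_0$ be a Parisi measure. Then $x(q_*-)\le3/10$, and
\begin{equation}\label{shape}
0\le-T\le\tfrac65MS\qquad(0\le q\le q_*,\ y\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Recall that $\Phi(q_*,\cdot)=\psi(q_*,\cdot)$. The inequality $T\le0$ follows from (\ref{GHS}) and $\cL T+3xST=0$.

Put $m_*=x(q_*-)$, $p=\max(6/5,2m_*)$ and $R=T+pMS$. By (\ref{L}), $\cL(MS)=ST-xMS^2$. Hence
\[
\cL R-(p-3x)SR=-p(p-2x)MS^2\le0\qquad(q<q_*,\ y\ge0).
\]
Lemma \ref{lem:65} and the maximum principle give $-T\le pMS$ for $y\ge0$. Using parity, an integration by parts and (\ref{V}), we obtain for $0<q<q_*$
\[
\av{T^2}\le-p\av{TMS}=\frac p2\av{S^3-MS^2V'}\le\frac p2\av{S^3}.
\]
Thus $\ddot\Gamma\le(p/2-2x)\av{S^3}$ almost everywhere.

Suppose $m_*>p/4$. Then $a=\inf\{q:x(q)>p/4\}$ is a point of the support smaller than $q_*$, and $\Gamma$ is strictly concave on $[a,q_*]$. Lemma \ref{lem:opt} forbids this. So $m_*\le p/4$, which excludes $p=2m_*$. Therefore $p=6/5$ and $m_*\le3/10$.
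\end{proof}

We can now bound $K$ from below. Integration by parts gives
\[
\av{T'S^2}=\av{S^2TV'}-2\av{ST^2}.
\]
Under the hypotheses of Lemma \ref{lem:shape} we have $TV'\le0$. Expanding the square then verifies the identity
\begin{equation}\label{square}
K=\av{\Big(T'+\frac{12}5xS^2\Big)^2}+\frac{12}5x\av{S|T|\,\big(2S|V'|-|T|\big)}+\frac6{25}x^2\av{S^4}.
\end{equation}
For $0<q<q_*$, Lemma \ref{lem:shape} and (\ref{V}) give
\[
2S|V'|\ge\tfrac75S|M|\ge\tfrac76|T| .
\]
The middle term of (\ref{square}) is therefore non-negative, and
\begin{equation}\label{Kpos}
K(q)\ge\frac6{25}\,x(q)^2\av{S^4}\qquad(0<q<q_*).
\end{equation}
This determines the whole phase diagram of the class $\cG$ at zero field.

\begin{theorem}\label{th:GHS}
Let $\mu\in\cG$ be non-Gaussian.
\begin{enumerate}
\item If $\beta\le1$, the only Parisi measure is $\delta_0$, and $A=0$.
\item If $\beta>1$, every Parisi measure is fully broken, with $w_*\ge7/10$.
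\end{enumerate}
\end{theorem}

\begin{proof}
Let $\zeta\ne\delta_0$ be a Parisi measure, at any $\beta$. By Lemma \ref{lem:zero}, $x>0$ on $(0,q_*)$, so $K>0$ there by (\ref{Kpos}). Proposition \ref{prop:crit} and Lemma \ref{lem:shape} show that $\zeta$ is fully broken, with $w_*\ge7/10$ and $S(0,0)=1$. Together with Theorem \ref{th:RS}, this proves the second statement.

For the first, we show that such a $\zeta$ forces $\beta>1$. The odd function $w=\psi'-M$ vanishes at $q=q_*$ and solves
\begin{equation}\label{w}
\dot w+\tfrac12w''+\psi'w'+Sw=-(1-x)MS .
\end{equation}
The maximum principle on $[\varepsilon,q_*]$, for every $\varepsilon>0$, gives $w\ge0$ for $q>0$ and $y\ge0$. In particular $w'(q,0)\ge0$.

A log-concave law has an exponential moment, so $\psi$ is smooth up to $q=0$ for small $|y|$. Hence $\beta-1=w'(0,0)\ge0$. If $\beta=1$, then $w'(0,0)=0$ forces $w'''(0,0)\ge0$. Differentiating (\ref{w}) in $y$ at the origin, where $x=0$ and $S=1$, gives $\dot w'(0,0)\le-1$. This contradicts $w'(q,0)\ge0$.
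\end{proof}

For example, add a term $-b\sum_iz_i^4$, with any $b>0$, to the exponent of the model of \cite{BGGT}, at zero field and with $\lambda\le1$. Let $\sigma^2$ be the variance of the law proportional to $e^{-(1-\lambda)z^2/2-bz^4}dz$. The model is then annealed for $\beta\sigma^2\le1$ and fully broken for all $\beta\sigma^2>1$.

\section{Almost Gaussian Spins and Low Temperature Behavior}

Outside $\cG$ the function $T$ need not have a sign on the half-line. It is still odd, and this suffices when $T$ is small.

\begin{lemma}\label{lem:hardy}
Let $\mu\in\cC$ be non-Gaussian and let $\zeta\ne\delta_0$ be a Parisi measure. If $\av{T^2}\le2/13$ on $(0,q_*)$, then $\zeta$ is fully broken, with $w_*\ge12/13$.
\end{lemma}

\begin{proof}
Since $T$ is odd, $T/y$ is smooth, and $T'^2=(T'-T/y)^2+(T^2/y)'$. With (\ref{V}) we obtain the Hardy inequality
\[
\av{T'^2}\ge\av{T^2\,\frac{V'}y}\ge\frac{1-x}q\av{T^2}.
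\]
Since $S\le1/q$, it follows that
\begin{equation}\label{K13}
K\ge\frac{1-13x}q\av{T^2}+6x^2\av{S^4}.
\end{equation}
At a point where (\ref{cross}) holds, Jensen's inequality gives $\av{S^3}\ge1$, so $x\le\av{T^2}/2\le1/13$. Also $x>0$ by Lemma \ref{lem:zero}. Hence $K>0$ at that point, and Proposition \ref{prop:crit} applies. The same bound in (\ref{x}) gives $x(q_*-)\le1/13$.
\end{proof}

It remains to see when $T$ is small. This is to be expected near the Gaussian law. It also happens for every law in $\cC$ at low temperature, because of the regularization in (\ref{Z}). That term confines the spins to the scale $\beta^{-1/2}$, on which their density is almost flat, and a flat density gives a quadratic $\psi$.

\begin{theorem}\label{th:low}
Let $\mu\in\cC$ be non-Gaussian. In each of the following cases, every Parisi measure is fully broken, with $w_*\ge12/13$:
\begin{enumerate}
\item $\beta\ge\beta_0$, where $\beta_0$ is an absolute constant;
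\item $\beta\ge\beta_1$, where $\beta_1>1$ is arbitrary, and $\mu$ lies in a weak neighborhood of the standard Gaussian law that depends only on $\beta_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that one of the statements fails. Then there are non-Gaussian $\mu_n\in\cC$, inverse temperatures $\beta_n$ and Parisi measures $\zeta_n$ for which the conclusion is false, and such that one of the following holds:
\begin{itemize}
\item $\beta_n\to\infty$;
\item $\beta_n$ has a limit in $(1,\infty)$, and $\mu_n$ converges weakly to the standard Gaussian law.
\end{itemize}
Put $a=\lim1/\beta_n\in[0,1)$. Multiply $\nu_n$ by a constant so that its density $\phi_n$ satisfies $\phi_n(0)=1$. This does not change the Parisi measures. We have $\phi_n\le1$, and we claim that
\begin{equation}\label{flat}
\phi_n(u)\to e^{-au^2/2}\qquad\text{for every }u .
\end{equation}

In the second case this holds because log-concave densities that converge weakly to a Gaussian converge locally uniformly. In the first case we use the standard fact that a log-concave density of variance one is at most $1$ \cite[Lemma 5.5]{LV}. With Chebyshev's inequality it gives $\mu_n(1/4<|z|\le2)\ge1/4$. So the density at $1/4$ is at least $1/14$. By convexity, $U_n(z)-U_n(0)\le4|z|\log14$ for $|z|\le1/4$, which proves (\ref{flat}).

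By dominated convergence, for every $q>0$,
\begin{equation}\label{psin}
\psi_n(q,y)\to\frac12\log\frac{2\pi}{a+q}+\frac{y^2}{2(a+q)},
\end{equation}
locally uniformly in $y$ and with all $y$-derivatives.

Next we show that $D_n(0)=\int q\,\zeta_n(dq)$ stays away from zero. Comparing with $\delta_0$ in (\ref{lip}), we have for every $L$
\[
\cP_n(\zeta_n)\ge\cP_n^L(\zeta_n)\ge\log\nu_n([-L,L])-\frac{L^2}2D_n(0).
\]
If $D_n(0)\to0$ along a subsequence, then along it $\liminf\cP_n(\zeta_n)\ge\frac12\log(2\pi/a)$, which is infinite when $a=0$. On the other hand, (\ref{psin}) and the bound $0\le\psi_n''\le1/q$ give
\[
\cP_n(\delta_{1-a})\to\frac12\log2\pi+\frac{1-a}2+\frac{(1-a)^2}4<\frac12\log\frac{2\pi}a .
\]
This contradicts the minimality of $\zeta_n$. Hence $D_n(0)\ge d>0$ for large $n$.

By Lemma \ref{lem:opt} we may take $Q=4$. By (\ref{G2}) and $S\le1/d$, we have $\frac d{dq}\av{T^2}\ge-\frac6d\av{T^2}$. Therefore
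\[
\sup_{q\le4}\av{T_n^2}_q\le e^{24/d}\;\E\,\psi_n'''\big(4,X^{(n)}_4\big)^2 .
\]
The functions $\psi_n'''(4,\cdot)$ are uniformly bounded by Lemma \ref{lem:reg}, and they tend to zero locally uniformly by (\ref{psin}). The variables $X_4^{(n)}$ are tight, since the drift is at most $|y|/d$ in absolute value. So the right side tends to zero. Lemma \ref{lem:hardy} then applies for large $n$, a contradiction.
\end{proof}

\section{Conclusions and Outlooks}

At zero field and for $\beta>1$, replica symmetry characterizes the Gaussian law among even log-concave laws of variance one. At any such temperature, all other laws of this class that are close enough to the Gaussian are fully broken. For the non-Gaussian laws of $\cG$, full breaking fills the entire low temperature phase.

Some questions remain open. The constant $\beta_0$ comes from compactness and is not explicit. We do not know whether every non-Gaussian law in $\cC$, for instance the Laplace law, is fully broken at every $\beta>1$. By (\ref{K13}), a gap in the support could only occur at a level $x>1/13$.

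Convexity of $U$ enters through the bound $S\le1/q$, so double wells are not covered. It would be interesting to know whether Theorem \ref{th:GHS} holds for all even potentials with $U'$ convex on the positive half-line. The quartic potentials would then join the model of \cite{BGGT} to the Ising model of \cite{L1} through fully broken models.

\begin{thebibliography}{99}

\bibitem{AC} A. Auffinger, W.-K. Chen, \emph{On properties of Parisi measures}, Probab. Theory Related Fields \textbf{161}, 817 (2015).

\bibitem{ACZ} A. Auffinger, W.-K. Chen, Q. Zeng, \emph{The SK model is infinite step replica symmetry breaking at zero temperature}, Comm. Pure Appl. Math. \textbf{73}, 921 (2020).

\bibitem{BGGT} A. Barra, G. Genovese, F. Guerra, D. Tantari, \emph{A solvable mean field model of a Gaussian spin glass}, arXiv:1109.4069.

\bibitem{BL} H. J. Brascamp, E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. \textbf{22}, 366 (1976).

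\bibitem{C1} H.-B. Chen, \emph{Self-overlap correction simplifies the Parisi formula for vector spins}, arXiv:2303.16284.

\bibitem{C2} H.-B. Chen, \emph{Parisi PDE and convexity for vector spins}, arXiv:2311.10446.

\bibitem{C3} H.-B. Chen, \emph{FRSB in the SK spin glass: convergence to full-interval support at zero temperature}, arXiv:2607.18032.

\bibitem{EMN} R. S. Ellis, J. L. Monroe, C. M. Newman, \emph{The GHS and other correlation inequalities for a class of even ferromagnets}, Comm. Math. Phys. \textbf{46}, 167 (1976).

\bibitem{EN} R. S. Ellis, C. M. Newman, \emph{Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability}, Trans. Amer. Math. Soc. \textbf{237}, 83 (1978).

\bibitem{FU} G. Folena, P. Urbani, \emph{Marginal stability of soft anharmonic mean field spin glasses}, arXiv:2106.16221.

\bibitem{G} F. Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. \textbf{233}, 1 (2003).

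\bibitem{JT} A. Jagannath, I. Tobasco, \emph{Some properties of the phase diagram for mixed $p$-spin glasses}, Probab. Theory Related Fields \textbf{167}, 615 (2017).

\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless, R. C. Jones, \emph{Spherical model of a spin glass}, Phys. Rev. Lett. \textbf{36}, 1217 (1976).

\bibitem{L1} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington--Kirkpatrick model}, arXiv:2607.11756.

\bibitem{L2} P. Lopatto, \emph{Parisi measure of the Sherrington--Kirkpatrick model with external field}, arXiv:2610.00127.

\bibitem{LV} L. Lov\'asz, S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms \textbf{30}, 307 (2007).

\bibitem{MP} J.-C. Mourrat, D. Panchenko, \emph{Extending the Parisi formula along a Hamilton--Jacobi equation}, arXiv:1910.14482.

\bibitem{NTG} J. Niedda, T. Tonolo, G. Gradenigo, \emph{Probing marginal stability in the spherical $p=2$ model}, arXiv:2403.15819.

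\bibitem{P} D. Panchenko, \emph{Free energy in the generalized Sherrington--Kirkpatrick mean field model}, Rev. Math. Phys. \textbf{17}, 793 (2005).

\bibitem{Z} Y. Zhou, \emph{Existence of full replica symmetry breaking for the Sherrington--Kirkpatrick model at low temperature}, preprint (2025).

\end{thebibliography}
\end{document}
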